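\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate Byzantine Fault-Tolerance for Arbitrary Convex Costs:\\ Exponential Hardness and a Polynomial-Time Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

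\begin{document}
\maketitle

\begin{abstract}
A server wants to minimize the aggregate of convex cost functions on $\R^d$ held by $n$ agents, of whom up to $f$ are Byzantine. Liu, Gupta and Vaidya showed that $(2f,\epsilon)$-redundancy permits error $2\epsilon$, through a search over all subsets of agents. Their efficient algorithms need smooth, well-conditioned costs, and have error growing with the condition number. We study when error $O(\epsilon)$ can be reached efficiently for arbitrary convex costs.

First, $(2f,\epsilon)$-redundancy is not enough. Already in the plane, every approximation factor requires $\Omega((n/2f)^f)$ rounds. Second, this hardness disappears if redundancy survives changing each agent's weight by $1/\poly(n)$. Error $2\epsilon$ is then achievable for every $f<n/2$ in $n^{O(d)}$ rounds, and the exponent is optimal up to a constant. Third, if redundancy survives the removal of $O(df)$ total weight, then a deterministic polynomial-time algorithm achieves error $2\epsilon$. The factor $d$ is necessary up to a logarithm. Neither algorithm needs differentiability. Conditioning affects only the running time, and only polylogarithmically.
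\end{abstract}

\tableofcontents

\section{Introduction}

In distributed optimization, agent $i\in[n]=\{1,\dots,n\}$ holds a cost function $Q_i$ of a variable $x\in\R^d$, and a server seeks a minimum point of the aggregate cost. In the fault-tolerant version, due to Su and Vaidya~\cite{SV}, up to $f$ unknown agents are Byzantine and may send anything. Only the costs of the remaining agents matter.

Throughout, $1\le f<n/2$, and minimization is over a cube $\W\subset\R^d$ of diameter $D$ centered at the origin. We write $\cH$ for a set of $n-f$ non-faulty agents, and $\cB=[n]\setminus\cH$. For a nonzero weight vector $w\ge0$ supported on $\cH$, let
\[
Q_w=\frac{\sum_i w_iQ_i}{\sum_i w_i}.
\]
The indicator vector of a set $S$ is $\one_S$, and $Q_S$ abbreviates $Q_{\one_S}$.

\subsection{Background: Approximate Fault-Tolerance}

Liu, Gupta and Vaidya~\cite{LGV} call an algorithm \emph{$(f,\epsilon)$-resilient} if, for every $\cH$, its output is within $\epsilon$ of a minimum point of $Q_\cH$. They call the costs \emph{$(2f,\epsilon)$-redundant} if dropping $f$ agents from a set of $n-f$ moves the set of minimum points by at most $\epsilon$. Extending the exact case $\epsilon=0$~\cite{GV}, they show that this redundancy is necessary for error $\epsilon$ and sufficient for error $2\epsilon$.

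Their sufficiency proof minimizes the aggregate of every set of $n-2f$ agents, so it takes exponential time. As a practical substitute, they analyze gradient descent with robust aggregation for smooth, strongly convex costs of condition number $\kappa$. For comparative gradient elimination, their main bound requires $f/n<1/(1+2\kappa)$ and gives error of order at least $\kappa f\epsilon$.

Redundancy refers only to minimum points, and involves neither smoothness nor conditioning. This leaves a basic question: \emph{can an efficient algorithm achieve error $O(\epsilon)$ from redundancy and convexity alone?}

\subsection{Subset, Stable and Weighted Redundancy}

The answer depends on whether agents can be dropped only entirely, or also in part. Call $x\in\W$ a \emph{$\delta$-minimizer} of $Q_w$ if $Q_w(x)\le\min_\W Q_w+\delta$.

\begin{definition}\label{def:red}
Let $q$ be an integer with $2f\le q<n$, and let $0<\eta\le1/2$. Consider three families $\cP_\cH$ of weight vectors supported on $\cH$.
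\begin{itemize}
\item \emph{Subset:} all $\one_S$ with $S\subseteq\cH$ and $|S|\ge n-q$.
\item \emph{$\eta$-stable:} all $w$ with entries in $[1-\eta,1]$ on such a set $S$, and zero elsewhere.
\item \emph{Weighted:} all $w\in[0,1]^\cH$ with $\sum_iw_i\ge n-q$.
\end{itemize}
The costs have \emph{subset}, \emph{$\eta$-stable} or \emph{weighted $(q,\epsilon)$-redundancy with margin $\delta$} if the following holds for the corresponding family. For every $\cH$, there is a minimum point $x_\cH$ of $Q_\cH$ such that all $\delta$-minimizers of all $Q_w$, $w\in\cP_\cH$, lie within $\epsilon$ of $x_\cH$.
\end{definition}

Subset redundancy with margin zero is the notion of~\cite{LGV,LGV2} for non-faulty agents with a unique minimum point. As in~\cite{LGV2}, we allow $q>2f$ and include all sizes $|S|\ge n-q$. Weighted redundancy is what that notion becomes when each agent may be split into many identical clones. Directly from the definition,
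\[
\text{weighted }(q+1,\epsilon)\ \Longrightarrow\ \tfrac1n\text{-stable }(q,\epsilon)\ \Longrightarrow\ \text{subset }(q,\epsilon).
\]

Some margin is needed for a finite-time guarantee on distance, even without faults. By compactness, redundancy with radius $\epsilon_0$ and margin zero implies redundancy with any radius $\epsilon>\epsilon_0$ and some positive margin. If the $Q_w$ are $\gamma$-strongly convex, one may take $\delta=\gamma(\epsilon-\epsilon_0)^2/2$. Our running times depend on $\delta$ only through $\log(1/\delta)$.

\subsection{Applications}

The results cover non-differentiable costs, such as hinge and absolute losses, and arbitrarily ill-conditioned problems. In several standard settings, subset redundancy already implies the weighted kind. Appendix~\ref{app:bridge} proves the following, with all margins zero.

\begin{proposition}\label{prop:bridge}
Suppose that the costs are convex and $L$-Lipschitz near $\W$, and have subset $(q,\epsilon)$-redundancy. Below, $S$ ranges over subsets of $\cH$ of size at least $n-q$.
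\begin{enumerate}
\item[(i)] If $\epsilon=0$, the costs are differentiable, and $x_\cH$ is interior to $\W$, then weighted and $\eta$-stable $(q,0)$-redundancy hold.
\item[(ii)] If $Q_i(x)=(b_i-\ip{a_i}{x})^2$, $q\ge2f+d$, and every $S$ has a unique least-squares solution, lying in $\W$, then weighted $(q-d,\epsilon)$-redundancy holds.
\item[(iii)] If every $Q_S$ is $\gamma$-strongly convex, then weighted $\big(q,\epsilon+\frac{dL}{\gamma(n-q)}\big)$-redundancy holds.
\end{enumerate}
\end{proposition}

Consider linear regression, the example simulated in~\cite{LGV}. Part (ii) and Theorem~\ref{thm:poly} give a polynomial-time algorithm that tolerates $f$ arbitrary observations. Up to any prescribed tolerance, its error is at most twice the largest change in the least-squares fit caused by deleting $O(df)$ genuine observations. No distributional assumption is involved.

\subsection{System Architecture}

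The system is synchronous and the server is trusted. In one \emph{round}, the server broadcasts a point of $\W$, and each non-faulty agent returns the value and a subgradient of its cost there. Faulty agents may know all the costs, collude, and answer adaptively and inconsistently. A missing reply is read as zero. The server knows all parameters except $\epsilon$. Time is counted in arithmetic operations, including square roots and rounding.

\subsection{Summary of Contributions}

The first part, Section~\ref{sec:rounds}, concerns the number of rounds.
\begin{itemize}
\item Under subset $(2f,\epsilon)$-redundancy, every approximation factor requires $\Omega((n/2f)^f)$ rounds, even for smooth, strongly convex costs in the plane. For $n\ge4f$, exhaustive search is therefore optimal up to a constant in the exponent.
\item Under $\eta$-stable $(2f,\epsilon)$-redundancy, error $2\epsilon$ is achievable for every $f<n/2$ with $(n/\eta)^{O(d)}$ convex minimizations. For $\eta=1/n$, $n=4f$ and $4\le d\le\sqrt n$, we prove that $n^{\Omega(d)}$ rounds are necessary.
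\end{itemize}
With Proposition~\ref{prop:bridge}(i), these results separate approximate from exact redundancy. For smooth costs in the plane, the first requires exponentially many rounds and the second only polynomially many.

The second part, Section~\ref{sec:poly}, gives polynomial time in every dimension.
\begin{itemize}
\item Under weighted $(37(d+1)f,\epsilon)$-redundancy, a deterministic algorithm achieves error $2\epsilon$ with $O(f\log n)$ convex minimizations.
\item Under weighted $(q,\epsilon)$-redundancy with $q\le n/5$, every approximation factor requires $2^{\Omega(\min\{df/q,f\})}$ rounds. So the factor $d$ is optimal up to a logarithm.
\end{itemize}
To our knowledge, this is the first polynomial-time $(f,O(\epsilon))$-resilient algorithm for general convex costs in which both the approximation factor and the tolerated number of faults are independent of conditioning.

\section{Other Related Work}

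\subsection{Gradient-Filters}

Liu, Gupta and Vaidya~\cite{LGV2} extend their analysis to stragglers and stochastic gradients. The error bound and the tolerated fraction of faults still depend on $\kappa$. Much later work replaces redundancy by a bound on the dissimilarity of gradients. Allouah et al.~\cite{AGGPR} determine the optimal error and breakdown point in that model, and Gaucher, Dieuleveut and Hendrikx~\cite{GDH} give accelerated methods. These bounds on the distance to the minimum point scale with gradient dissimilarity divided by strong convexity, a ratio that redundancy does not control. They have no explicit dependence on $d$, so they remain preferable for well-conditioned problems in high dimension.

Su and Vaidya~\cite{SV} aim for a minimum point of some reweighting of the non-faulty costs, in dimension one. Such points are the intermediate objects of both our algorithms. A factor $d$ also appears in Byzantine vector consensus~\cite{MH,VG}, as a limit on solvability. Here it is a limit on efficiency.

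\subsection{Robust Statistics}

For mean estimation, subset redundancy is the resilience of Steinhardt, Charikar and Valiant~\cite{SCV}. The pattern of minimizing, scoring the gradients at the minimum, and downweighting comes from Sever~\cite{Sever}, whose guarantee assumes a bound on the covariance of the gradients. Our scores are the $\ell_1$ sensitivities used for coresets~\cite{DDHKM,LS}. Our update resembles Soft-Bayes~\cite{OLL}, and the final step is the geometric-median argument of Minsker~\cite{Minsker}. The new step is Lemma~\ref{lem:exchange}: small scores allow the faulty gradients to be replaced \emph{exactly} by a reweighting of the non-faulty ones.

\subsection{Optimization from Small Subsets}

Fitting small random subsets is the idea of RANSAC~\cite{FB}. Matou\v{s}ek~\cite{Mat} solves fixed-dimensional programs with few violated constraints by using the fact that an optimum is determined by a few constraints. The minimum point of a sum has no such unweighted basis. It does have a weighted one, by Carath\'eodory's theorem, as used by Hanneke et al.~\cite{HMSY}. Theorem~\ref{thm:sample} shows that weights chosen at random, without looking at the functions, succeed with a probability independent of the functions. Its proof uses the classical change of variables for the density of an M-estimator~\cite{Skov}.

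\section{Necessary and Sufficient Numbers of Rounds}\label{sec:rounds}

We make one standing assumption.

\begin{assumption}\label{asp}
Every non-faulty cost is convex and $L$-Lipschitz on an open convex neighborhood of $\W$. The margin satisfies $0<\delta\le LD$.
\end{assumption}

Let $\Lambda=\log(2ndLD/\delta)$. By $\poly$ we mean a fixed polynomial in $n$, $d$ and $\Lambda$.

Both algorithms reach the agents through the next lemma, which combines standard smoothing with the ellipsoid method. It is proved in Appendix~\ref{app:solve}. Put
\[
\alpha=\big(1+4L^2D^2/\delta^2\big)^{-1},\qquad \xi=\frac{\alpha^2D}{6n}.
\]

\begin{lemma}\label{lem:solve}
Each non-faulty cost $Q_i$ determines an $\alpha$-strongly convex function $F_i:\R^d\to\R$ with $1$-Lipschitz gradient, such that the following hold. Here $F_w$ is the weighted average of the $F_i$.
\begin{enumerate}
\item[(a)] If $w$ is supported on $\cH$, $x\in\W$ and $\norm{\nabla F_w(x)}\le\alpha D$, then $x$ is a $\delta$-minimizer of $Q_w$.
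\item[(b)] For every nonzero $u\in\R^n_{\ge0}$, a deterministic procedure $\Solve(u)$ uses $\poly$ rounds and time. Whatever the faulty agents do, it returns $x\in\W$ and $g_1,\dots,g_n\in\R^d$ with
\[
\Big\lVert\sum_{i=1}^nu_ig_i\Big\rVert\le\xi\sum_{i=1}^nu_i,\qquad \norm{g_i-\nabla F_i(x)}\le\xi\ \text{ for all non-faulty }i.
\]
The entries of $g_i/D$ have $O(\Lambda)$ bits.
\end{enumerate}
\end{lemma}

We call the output $(x,g)$ a \emph{report}. It \emph{certifies} a nonzero $w\ge0$ if $\norm{\sum_iw_ig_i}\le\frac12\alpha D\sum_iw_i$. Since $\xi\le\alpha D/2$, Lemma~\ref{lem:solve} shows that under redundancy,
\begin{equation}\label{eq:cert}
(x,g)\text{ certifies some }w\in\cP_\cH\quad\Longrightarrow\quad\norm{x-x_\cH}\le\epsilon.
\end{equation}

\subsection{Necessary Number of Rounds}

\begin{theorem}\label{thm:lower}
Let $\rho\ge1$ and $\epsilon=1/(2\rho)$. Suppose that a randomized algorithm uses at most $R$ rounds, and is $(f,\rho\epsilon)$-resilient with probability at least $2/3$ on every instance with the stated redundancy.
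\begin{enumerate}
\item[(i)] For subset $(q,\epsilon)$-redundancy and $d=2$, we have $R\ge\frac16(n/q)^f$.
\item[(ii)] For weighted $(2f+1,\epsilon)$-redundancy, $d\ge4$ and $n\ge4f$, we have $R\ge\frac16\big(\frac{f}{4d}\big)^{\lfloor d/2\rfloor-1}$.
\item[(iii)] For weighted $(q,\epsilon)$-redundancy, $d\ge2$ and $q\le n/5$, we have $R\ge\frac1{12}\,2^{\min\{(d-1)f/q,\,f\}/5}$.
\end{enumerate}
The bounds hold even if every agent, faulty or not, answers according to a fixed function that is smooth and strongly convex on $\W$. The instances have $\Lambda=O(n\log n+\log\rho)$ in (i), and $\Lambda=O(\log(nd\rho))$ in (ii) and (iii).
\end{theorem}

In the hard instances, the first $d-1$ coordinates of a minimum point record which agents were aggregated. The last coordinate is an almost arbitrary function of that record. For vectors $c_1,\dots,c_n$, write $\bar c(w)=\sum_iw_ic_i/\sum_iw_i$.

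\begin{lemma}\label{lem:hide}
Let $d\ge2$, $0<h\le1$, and $c_i\in\R^{d-1}$ with $\norm{c_i}\le2$. Let $\phi_0:\R^{d-1}\to[-1,1]$ be smooth, with first and second derivatives $O(h^{-2})$. Let $(\cB,s)$ be random, with $|\cB|=f$ and $s$ a uniform sign. Fix a family from Definition~\ref{def:red}, and set
\[
Z=\{\bar c(w):\ w\in\cP_\cH,\ \phi_0(\bar c(w))\ne s\}.
\]
Suppose that every fixed $z\in\R^{d-1}$ is within distance $h$ of $Z$ with probability at most $p$. Then an algorithm as in Theorem~\ref{thm:lower} has $R\ge1/(6p)$, on instances with $\Lambda=O(\log(nd\rho/h))$.
\end{lemma}

\begin{proof}
Convolve the indicator of the $h/2$-neighborhood of $Z$ with a smooth product kernel supported on a cube of half-side $h/(4\sqrt d)$. The result $\chi$ takes values in $[0,1]$, equals $1$ on $Z$, and vanishes near every point farther than $h$ from $Z$. Its gradient and Hessian have norm $O(d^2/h^2)$. Put $\phi=(1-\chi)\phi_0+\chi s$. Then $|\phi|\le1$, and $\phi(\bar c(w))=s$ for every $w\in\cP_\cH$.

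Let $\psi(x)=\phi(8x/\epsilon)$. Choose $\Gamma=(d\rho/h)^{O(1)}\ge1$, independent of $(\cB,s)$, that bounds $\norm{\nabla\psi}^2$ and $\norm{\nabla^2\psi}$. Set $\gamma=1/(6\Gamma)$ and $\W=[-2,2]^d$. For $(x,y)\in\R^{d-1}\times\R$, all $n$ agents answer according to
\[
Q_i(x,y)=\tfrac12\big\lVert x-\tfrac\epsilon8c_i\big\rVert^2+\tfrac\gamma2\big(y-\psi(x)\big)^2.
\]
The second derivative in a direction $(a,b)$ is
\[
\norm a^2+\gamma\big(b-\ip{\nabla\psi}{a}\big)^2-\gamma(y-\psi)\,a^{\top}\nabla^2\psi\,a.
\]
On $\W$ we have $|y-\psi|\le3$, so this lies between $\frac13\norm a^2+\frac\gamma2b^2$ and $2(\norm a^2+b^2)$. Thus $Q_i$ is $2$-smooth and $\frac\gamma2$-strongly convex on $\W$. Its gradient vanishes at a point of $\W$, so we may take $L=3D$.

For $w\in\cP_\cH$, the minimum point of $Q_w$ is $(\frac\epsilon8\bar c(w),s)$. These points include $x_\cH$ and are within $\epsilon/2$ of each other. Hence redundancy holds with radius $\epsilon$ and margin $\delta=\gamma\epsilon^2/16$.

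Now run the algorithm with $\phi_0$ in place of $\phi$, stopping after at most $R$ rounds. Its queries and its output, if any, are independent of $(\cB,s)$. The last coordinate of the output has sign $s$ with probability at most $1/2$. With probability at least $1-Rp$, no query $(x,y)$ has $8x/\epsilon$ within $h$ of $Z$, and then the true execution is identical. A correct output has last coordinate of sign $s$. Therefore $2/3\le1/2+Rp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:hide} three times. Unused coordinates of $c_i$ are zero.

\medskip\noindent\textbf{(i)} Let $b=2n+1$, $c_i=b^{-i}$ and $\phi_0=0$. Choose $\cB$ and $s$ uniformly and independently. For distinct nonempty sets $S,S'$,
\[
|S||S'|\big(\bar c(\one_S)-\bar c(\one_{S'})\big)=\sum_ik_ib^{-i}
\]
with integers $|k_i|\le n$, not all zero. If $k_j$ is the first nonzero one, the sum has absolute value at least $b^{-j}(1-\frac n{b-1})=b^{-j}/2$. So the averages are at least $b^{-n}/(2n^2)$ apart.

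Take $h=b^{-n}/(5n^2)$. A point $z$ is within $h$ of at most one average $\bar c(\one_S)$. That average is in $Z$ only if $|S|\ge n-q$ and $S\cap\cB=\emptyset$. Hence $p\le\binom qf/\binom nf\le(q/n)^f$.

\medskip\noindent\textbf{(ii)} Let $\ell=\lfloor d/2\rfloor-1$ and $\Delta=\lfloor f/\ell\rfloor$. Take disjoint camps $C_{+1},C_{-1}$ of $2f$ agents each. In each camp, form $\ell$ disjoint groups of size $\Delta$, leaving at least $f$ agents ungrouped. Coordinate $0$ of $c_i$ is $-1$ on $C_{+1}$, $+1$ on $C_{-1}$, and zero otherwise. A further $2\ell$ coordinates indicate membership in the groups. Let $h=1/n$ and $\phi_0(z)=\omega(nz_0)$, where $\omega:\R\to[-1,1]$ is a fixed smooth function equal to the sign outside $(-1,1)$.

Choose $s$ uniformly. Independently, choose $a_1,\dots,a_\ell$ uniformly from the multiples of $7$ in $[0,\Delta]$. Let $\cB$ contain $a_j$ agents from group $j$ of $C_s$, together with enough ungrouped agents of $C_s$ to make $|\cB|=f$.

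Take $w\in\cP_\cH$ with $\bar c(w)\in Z$. Put $v=\one-w$ and $W=\sum_iw_i$, and write $v(C)$ for the sum of $v$ over $C$. Then
\[
v(C_s)\ge f,\qquad v([n])\le2f+1,\qquad s\,\bar c_0(w)=\frac{v(C_s)-v(C_{-s})}{W}.
\]
Since $\phi_0(\bar c(w))\neq s$ and $W\le n$, we have $v(C_{-s})>v(C_s)-1$. It follows that $v(C_s)<f+1$ and $|W-(n-2f)|\le1$. Thus group $j$ of $C_s$ has weight within $1$ of $\Delta-a_j$. Its coordinate in $(n-2f)\bar c(w)$ is therefore within $2$ of $\Delta-a_j$.

If $z$ is within $h$ of $Z$, the same coordinate of $(n-2f)z$ is within $3$ of $\Delta-a_j$. Given $z$ and $s$, this determines every $a_j$. Hence $p\le(\lfloor\Delta/7\rfloor+1)^{-\ell}\le(7\ell/f)^\ell\le(4d/f)^\ell$.

\medskip\noindent\textbf{(iii)} Let $\ell=\min\{d-1,q\}$ and $\Delta=\lceil4q/\ell\rceil$, so $4\le\Delta\le5q/\ell$. Form $\ell$ disjoint groups of size $\Delta$, and let $c_i$ indicate the group of $i$, if any. Let $\cB$ contain $m=\lfloor f/\Delta\rfloor$ uniformly chosen whole groups, padded arbitrarily to size $f$. Let $s$ be uniform, $\phi_0=0$ and $h=1/(2n)$.

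For $w\in\cP_\cH$, the vector $\bar c(w)$ vanishes on the chosen groups. At most $2q/\Delta\le\ell/2$ groups lose more than half their weight, and the coordinates of the other groups are at least $2/n$. So if $z$ is within $h$ of $Z$, the set $\{j\le\ell:z_j\le1/n\}$ has at most $\ell/2$ elements and contains all chosen groups. For fixed $z$ this has probability at most $2^{-m}$, and $m\ge f\ell/(5q)-1$.
\end{proof}

Part (i) persists if redundancy is also imposed on the true costs of the faulty agents. Give these agents the true cost $(2nL/\epsilon)\norm{\cdot-x_\cH}^2$, which they never report. Every aggregate that contains one of them is then minimized within $\epsilon/2$ of $x_\cH$.

\subsection{Sufficient Number of Rounds}

Theorem~\ref{thm:lower}(i) exploits the exponential number of distinct minimum points. If weights may vary slightly, a short random list contains an \emph{exact} minimum point for every subset at once. The reason is the following theorem, whose bound does not depend on the functions.

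\begin{theorem}\label{thm:sample}
Let $S\subseteq[n]$ have size $m\ge1$. For $i\in S$, let $F_i:\R^d\to\R$ be strongly convex with Lipschitz gradient. For nonzero $u\ge0$ supported on $S$, let $x(u)$ minimize $\sum_iu_iF_i$. Let $0<\eta\le1/2$ and
\[
X=\{x(w):\ w\in[1-\eta,1]^S\}.
\]
Choose a uniformly random set $J\subseteq[n]$ of size $\min\{3d,m\}$, and then a uniformly random $u\in[0,1]^J$. Then
\[
\Pr\big[J\subseteq S\text{ and }x(u)\in X\big]\ge\Big(\frac{\eta}{3n}\Big)^{7d}.
\]
\end{theorem}

\begin{proof}
If $m\le3d$, then with probability at least $(\eta/n)^m$ we have $J=S$ and $u\in[1-\eta,1]^S$. So let $m>3d$.

Let $G(x)$ be the matrix with columns $\nabla F_i(x)$, $i\in S$, and let $G_I(x)$ consist of the columns in $I$. By the approximation argument in Appendix~\ref{app:generic}, we may assume that the $F_i$ are $C^2$, and that $G(x(w))$ has rank $d$ for almost every $w\in[1-\eta,1]^S$. Write $A_u(x)=\sum_iu_i\nabla^2F_i(x)$ and $A_K=A_{\one_K}$.

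\medskip\noindent\textbf{Step 1: change of variables.} Let $I\subset J\subseteq S$ with $|I|=d$. For positive $u\in\R^J$, we have $x=x(u)$ if and only if $G_J(x)u=0$. Where $G_I(x)$ is invertible, this says
\begin{equation}\label{eq:uI}
u_I=-G_I(x)^{-1}G_{J\setminus I}(x)\,u_{J\setminus I}.
\end{equation}
Hence $u\mapsto(x(u),u_{J\setminus I})$ is injective on the open set where $G_I(x(u))$ is invertible. By the implicit function theorem, $\partial x/\partial u_I=-A_u^{-1}G_I$. So on this set,
\begin{equation}\label{eq:jac}
du=\frac{\det A_u(x)}{|\det G_I(x)|}\,dx\,du_{J\setminus I}.
\end{equation}

Let $X^\circ$ be the set of $x\in X$ at which $G(x)$ has rank $d$. For $x\in X^\circ$, let $I(x)$ be the lexicographically first $d$-set maximizing $|\det G_I(x)|$, and put
\[
\nu(x)=\frac{\det A_S(x)}{|\det G_{I(x)}(x)|}.
\]
Partition the box $[1-\eta,1]^S$, up to a null set, according to $I(x(w))$. Apply \eqref{eq:jac} with $J=S$ to each part. We have $A_w\preceq A_S$, and for each $x$ the coordinates $w_{S\setminus I}$ range over a set of volume at most $\eta^{m-d}$. The box has volume $\eta^m$, so
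\begin{equation}\label{eq:mass}
\int_{X^\circ}\nu(x)\,dx\ge\eta^d.
\end{equation}

\noindent\textbf{Step 2: many sparse weight vectors give the same point.} Fix $x\in X^\circ$. Let $I=I(x)$, and choose $w$ in the box with $x=x(w)$. All matrices in this step are evaluated at $x$.

Factor $\nabla^2F_i=R_iR_i^\top$. By the Cauchy--Binet formula, $\det A_S$ is the sum of the squared $d\times d$ minors of the concatenation of the $R_i$. Each minor uses at most $d$ agents, so $\det A_S\le\sum_{|K|=d}\det A_K$. Choose a $d$-set $K\subseteq S$ with $\det A_K\ge n^{-d}\det A_S$.

Next, minimize $\sum_iu_i$ over all $u\in\R^S_{\ge0}$ that satisfy $Gu=0$ and agree with $w$ on $I\cup K$. The vector $w$ is feasible. A basic optimal solution $u^0$ has at most $d$ nonzero entries outside $I\cup K$, and its entries are at most $n$. Choose $J\subseteq S$ of size $3d$ containing its support.

Increase each of the $2d$ coordinates of $u^0$ in $J\setminus I$ by an arbitrary amount in $(0,\frac1{8d}]$, and define $u_I$ by \eqref{eq:uI}. By Cramer's rule and the maximality of $I$, the entries of $G_I^{-1}G$ lie in $[-1,1]$. So each coordinate in $I$ changes by at most $1/4$. The resulting $u$ lies in $(0,2n]^J$, is at least $1/4$ on $I\cup K$, and has $x(u)=x$. In particular,
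\[
\det A_u\ge4^{-d}\det A_K\ge(4n)^{-d}\det A_S.
\]
The values of $u_{J\setminus I}$ obtained in this way fill a set of volume $(8d)^{-2d}$.

\medskip\noindent\textbf{Step 3: integration.} For each $3d$-set $J\subseteq S$, consider the vectors $u\in(0,2n]^J$ with $x(u)\in X^\circ$ and $I(x(u))\subset J$. Partition them according to $I(x(u))$, apply \eqref{eq:jac}, and sum over $J$. By Step 2, at every $x\in X^\circ$ at least one $J$ contributes density $(8d)^{-2d}(4n)^{-d}\nu(x)$ or more. By \eqref{eq:mass},
\[
\sum_J\vol\{u\in(0,2n]^J:x(u)\in X\}\ge(8d)^{-2d}(4n)^{-d}\eta^d.
\]
Scaling $u$ does not change $x(u)$. So the desired probability is the left side divided by $\binom n{3d}(2n)^{3d}$. Since $\binom n{3d}\le(n/d)^{3d}$, it is at least $(\eta/(2048n^7))^d\ge(\eta/3n)^{7d}$.
\end{proof}

\begin{theorem}\label{thm:stable}
Suppose that Assumption~\ref{asp} holds, and that the costs have $\eta$-stable $(2f,\epsilon)$-redundancy with margin $\delta$. For every $f<n/2$, there is an algorithm that uses $(3n/\eta)^{7d}\cdot\poly$ rounds and is $(f,2\epsilon)$-resilient with probability at least $1-e^{-n}$.
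\end{theorem}

\begin{proof}
Let $m=n-2f$ and $N=\lceil2n(3n/\eta)^{7d}\rceil$. The algorithm has three steps. The last one adapts the selection rule of~\cite{LGV}.
\begin{description}
\item[Step 1:] Draw $N$ independent vectors $u$ as in Theorem~\ref{thm:sample}, and run $\Solve(u)$ for each.
\item[Step 2:] For each $m$-set $S$, let $\cL_S$ consist of the points whose reports certify some $w\in[1-\eta,1]^S$.
\item[Step 3:] Among the sets $T$ of $n-f$ agents, choose one for which $\bigcup_{S\subset T}\cL_S$ has the smallest enclosing ball. Output the center of this ball.
\end{description}

Apply Theorem~\ref{thm:sample} to the functions $F_i$ of Lemma~\ref{lem:solve}. Except with probability $2^ne^{-2n}\le e^{-n}$, every $m$-set $S$ of non-faulty agents has a sample $u$, supported on $S$, such that $x(u)=x(w)$ for some $w\in[1-\eta,1]^S$. This event depends only on the server's coins and the non-faulty costs. Assume that it occurs.

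The report $(x,g)$ for such a sample satisfies $\norm{\nabla F_u(x)}\le2\xi$. Strong convexity gives $\norm{x-x(w)}\le2\xi/\alpha$, and hence $\norm{\nabla F_w(x)}\le2\xi/\alpha$. Therefore
\[
\frac{\norm{\sum_iw_ig_i}}{\sum_iw_i}\le\frac{3\xi}\alpha\le\frac{\alpha D}2.
\]
The report certifies $w$, so $\cL_S$ is nonempty.

By \eqref{eq:cert}, for every $S\subset\cH$ the set $\cL_S$ lies within $\epsilon$ of $x_\cH$. So the ball chosen in Step 3 has radius at most $\epsilon$. The chosen set $T$ shares an $m$-set $S$ with $\cH$. Any point of $\cL_S$ is within $\epsilon$ of both the output and $x_\cH$.
\end{proof}

\section{Distributed Reweighting Method}\label{sec:poly}

We now give the polynomial-time algorithm. The server keeps a level of suspicion $z_i>0$ for each agent, and repeatedly minimizes an aggregate in which suspected agents count less. In every iteration, one of two things happens. Either the result also minimizes an admissible aggregate of non-faulty agents alone, or the faulty agents become substantially more suspected. Suspicion decays slowly, so the total weight removed stays bounded.

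\subsection{Steps in the $t$-th Iteration}

Set
\[
\theta=\frac1{18f},\qquad r=18(d+1)f,\qquad N=\lceil18f\ln n\rceil,\qquad z_i^0=\frac rn.
\]
For $t=0,\dots,N-1$, the server performs three steps.
\begin{description}
\item[S1 (Minimize):] Set $w_i=\max\{1-z_i^t,0\}$, and obtain the report $(x^t,g)=\Solve(w)$.
\item[S2 (Score):] Set $a_i=z_i^tw_ig_i$. For each $i$, solve the linear program
\[
\lambda_i=\max\Big\{\ip{v}{a_i}:\ v\in\R^d,\ \sum_{j=1}^n|\ip v{a_j}|\le1\Big\}.
\]
Round it up to $\tau_i=\lceil n\lambda_i\rceil/n$.
\item[S3 (Update):] Set $z_i^{t+1}=(1-\theta)z_i^t+\tau_i$.
\end{description}
The output is a point $\widehat x\in\W$ that minimizes $\Psi(y)=\frac1N\sum_t\norm{y-x^t}$ to within $\delta/(20L)$.

\subsection{Fault-Tolerance Property}

\begin{theorem}\label{thm:poly}
Suppose that Assumption~\ref{asp} holds, and that the costs have weighted $(q,\epsilon)$-redundancy with margin $\delta$, where $37(d+1)f\le q<n$. Then the reweighting method is $(f,2\epsilon)$-resilient. It is deterministic, calls $\Solve$ $O(f\log n)$ times, and uses $\poly$ rounds and time.
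\end{theorem}

The proof uses two lemmas. In a given iteration, write $\mathsf N(v)=\sum_j|\ip v{a_j}|$. By the definition of $\lambda_i$,
\begin{equation}\label{eq:score}
|\ip v{a_i}|\le\tau_i\,\mathsf N(v)\quad\text{for all }v\text{ and }i.
\end{equation}

\begin{lemma}\label{lem:budget}
For all $t$, we have $\sum_iz_i^t\le r$ and $0<z_i^t\le2$.
\end{lemma}

\begin{proof}
Both claims hold initially, since $r<n$. We recall the standard bound $\sum_i\lambda_i\le d$. The function $\mathsf N$ is a norm on the span of the $a_j$, of dimension $k\le d$, and it suffices to consider $v$ in this span. Choose $v_1,\dots,v_k$ in the unit ball of $\mathsf N$ with the largest absolute determinant. By Cramer's rule, every vector in the ball has coordinates in $[-1,1]$ in this basis. So $\lambda_i\le\sum_l|\ip{v_l}{a_i}|$, and summing over $i$ gives $\sum_i\lambda_i\le k$.

Thus $\sum_i\tau_i\le d+1=\theta r$, and Step S3 preserves the bound on the sum. If $z_i^t<1$, then $z_i^{t+1}\le2$ because $\tau_i\le1$. If $z_i^t\ge1$, then $a_i=0$, so $\tau_i=0$ and $z_i$ decreases. Positivity is preserved because $\tau_i\ge0$.
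\end{proof}

In particular $\sum_iw_i\ge n-r>0$, so Step S1 is well defined. Fix $\cH$, and call iteration $t$ \emph{good} if
\[
\sum_{i\in\cB}\frac{\tau_i}{z_i^t}\le\frac12.
\]

\begin{lemma}\label{lem:exchange}
If iteration $t$ is good, then $\norm{x^t-x_\cH}\le\epsilon$.
\end{lemma}

\begin{proof}
Write $z=z^t$. By \eqref{eq:score}, for every $v$,
\[
\sum_{i\in\cB}|\ip v{w_ig_i}|=\sum_{i\in\cB}\frac{|\ip v{a_i}|}{z_i}\le\tfrac12\mathsf N(v).
\]
Since $a_i=0$ unless $z_i<1$, this also gives $\sum_{i\in\cB}|\ip v{a_i}|\le\frac12\mathsf N(v)$. The agents of $\cH$ therefore account for at least half of $\mathsf N(v)$, and
\[
\Big\langle v,\sum_{i\in\cB}w_ig_i\Big\rangle\le\sum_{i\in\cH}|\ip v{a_i}|\quad\text{for all }v.
\]
The right side is the support function of the compact convex set $\{\sum_{i\in\cH}\beta_ia_i:|\beta_i|\le1\}$. By separation, there are $\beta_i\in[-1,1]$ with $\sum_{i\in\cB}w_ig_i=\sum_{i\in\cH}\beta_ia_i$.

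For $i\in\cH$, define $w_i'=w_i(1+\beta_iz_i)$. Then
\begin{equation}\label{eq:exchange}
\sum_{i\in\cH}w_i'g_i=\sum_{i=1}^nw_ig_i.
\end{equation}
If $z_i<1$, then $(1-z_i)^2\le w_i'\le1-z_i^2$. Otherwise $w_i'=0$. In both cases, $w_i'\in[0,1]$ and $w_i'\ge1-2z_i$. By Lemma~\ref{lem:budget},
\[
\sum_{i\in\cH}w_i'\ge n-f-2r\ge n-q\ge1,
\]
so $w'\in\cP_\cH$. The vector in \eqref{eq:exchange} has norm at most $n\xi\le\alpha D/2$. Hence the report certifies $w'$, and \eqref{eq:cert} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We first show that most iterations are good. Let $\Phi_t=\sum_{i\in\cB}\ln z_i^t$. For nonnegative $b$ and $b_i$, we have $1-\theta+b\ge(1-\theta)(1+b)$ and $\prod_i(1+b_i)\ge1+\sum_ib_i$. Hence
\[
\Phi_{t+1}-\Phi_t\ge f\ln(1-\theta)+\ln\Big(1+\sum_{i\in\cB}\frac{\tau_i}{z_i^t}\Big).
\]
The first term is at least $-f\theta/(1-\theta)\ge-1/17$. The second is nonnegative, and exceeds $\ln(3/2)$ if the iteration is not good. Lemma~\ref{lem:budget} gives $\Phi_N-\Phi_0\le f\ln(2n/r)\le N/18$. So the fraction of iterations that are not good is at most
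\[
\frac{1/17+1/18}{\ln(3/2)}<0.3.
\]

By Lemma~\ref{lem:exchange}, at least $0.7N$ iterates lie within $\epsilon$ of $x_\cH$. Move $y$ away from $x_\cH$ along a ray at unit speed. Once $\norm{y-x_\cH}\ge1.5\epsilon$, the distance to each such iterate grows at rate at least $\sqrt{1-(2/3)^2}$. The distance to any other iterate falls at rate at most $1$. So $\Psi$ grows at rate at least $0.7\sqrt5/3-0.3>0.2$. Every $y\in\W$ with $\norm{y-x_\cH}>2\epsilon$ therefore satisfies
\[
\Psi(y)>\min_\W\Psi+\epsilon/10.
\]
The cube $\W$ contains a point at distance $\delta/(2L)\le D/2$ from $x_\cH$. That point is a $\delta$-minimizer of $Q_\cH$, so $\epsilon\ge\delta/(2L)$. The output thus minimizes $\Psi$ to within $\epsilon/10$, which gives $\norm{\widehat x-x_\cH}\le2\epsilon$.

It remains to bound the time. Because of the rounding in Step S2, all $z_i^t$ are rationals of polynomial length. The linear programs are unchanged when the $g_i$ are divided by $D$, so they have polynomial size and can be solved in polynomial time~\cite{GLS}. The function $\Psi$ is minimized using Lemma~\ref{lem:ell}.
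\end{proof}

\section{Summary}

For arbitrary convex costs, the subset redundancy that makes approximate fault-tolerance possible does not make it efficient, even in the plane. Stability under small changes of weight reduces the number of rounds to $n^{\Theta(d)}$. Stability under the removal of $O(df)$ weight gives polynomial time. In both cases the error is $2\epsilon$, the guarantee of exhaustive search, however ill-conditioned the costs are.

Some questions remain open. For $q$ well between $2f$ and $df$, we have only the lower bound $2^{\Omega(\min\{df/q,f\})}$ and the upper bound $n^{O(d)}$. Theorem~\ref{thm:stable} bounds communication only, since its selection step enumerates subsets at the server. Finally, our algorithms assume that the relevant minimum points lie near a single point. They do not treat the large sets of minimum points allowed by the Hausdorff formulation of~\cite{LGV}.

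\appendix

\section{Appendix: Proof of Lemma~\ref{lem:solve}}\label{app:solve}

We use the ellipsoid method in a form that does not require consistent replies. The argument follows the accuracy certificates of~\cite{NOR}. For its use on fixed-point problems, see~\cite{HKS}.

\begin{lemma}\label{lem:ell}
Let $0<\vartheta<1$. A deterministic polynomial-time procedure makes $O(d^2\log(2d/\vartheta))$ queries $x_t\in\W$ and receives arbitrary vectors $V_t$. For every $y\in\W$, some query satisfies $\ip{V_t}{x_t-y}\le\vartheta D\norm{V_t}$.
\end{lemma}

\begin{proof}
Run the central-cut ellipsoid method, starting from the ball circumscribing $\W$. At a center outside $\W$, cut with a hyperplane that keeps $\W$. At a center $x_t\in\W$, make a query and keep $\{z:\ip{V_t}{z-x_t}\le0\}$. If $V_t=0$, stop, since the claim holds.

Each cut multiplies the volume by at most $e^{-1/(2d+2)}$~\cite{GLS}. After the stated number of steps, the volume is below $\vartheta^d\vol(\W)$. So some query has cut off a point $z\in(1-\vartheta)y+\vartheta\W$. For that query, $\ip{V_t}{x_t-y}<\ip{V_t}{z-y}\le\vartheta D\norm{V_t}$.
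\end{proof}

If the $V_t$ are subgradients of a convex function and have norm at most $G$, then the best query point is within $\vartheta DG$ of the minimum value.

\medskip\noindent\textbf{The functions $F_i$.} Let $M=2L^2/\delta$ and $\sigma=\delta/(2D^2)$, so that $\alpha=\sigma/(M+\sigma)$. Define
\[
E_i(x)=\min_{y\in\W}\Big\{Q_i(y)+\tfrac M2\norm{x-y}^2\Big\},\qquad F_i(x)=\frac{E_i(x)+\frac\sigma2\norm x^2}{M+\sigma}.
\]
Let $P_i(x)\in\W$ attain the minimum. By~\cite{Moreau}, $P_i$ is $1$-Lipschitz, $E_i$ is convex, and $\nabla E_i(x)=M(x-P_i(x))$ is $M$-Lipschitz. So $F_i$ is $\alpha$-strongly convex, with $1$-Lipschitz gradient
\[
\nabla F_i(x)=x-(1-\alpha)P_i(x).
\]

\noindent\textbf{Part (a).} On $\W$ we have $Q_i-L^2/(2M)\le E_i\le Q_i$. Hence $|(M+\sigma)F_i-Q_i|\le\delta/4$ there. If $\norm{\nabla F_w(x)}\le\alpha D$, then convexity gives, for every $y\in\W$,
\[
Q_w(x)-Q_w(y)\le\delta/2+(M+\sigma)\alpha D^2=\delta.
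\]

\noindent\textbf{Part (b).} Let $\zeta=\xi^2/(16D)$. Given $x\in\W$ and an agent $i$, the server applies Lemma~\ref{lem:ell} to the $M$-strongly convex problem defining $P_i(x)$. It keeps the query point with the best reported objective value. After $O(d^2\Lambda)$ rounds, this gives a point $y_i\in\W$ that is within $\zeta$ of $P_i(x)$ if $i$ is non-faulty.

Normalize $\sum_iu_i=1$. Apply Lemma~\ref{lem:ell} again, with $\vartheta=\zeta/D$. At a query $x_t$, compute the points $y_i^t$ for all agents and set
\[
Y_t=(1-\alpha)\sum_iu_iy_i^t\in\W,\qquad V_t=x_t-Y_t.
\]
Every non-faulty agent satisfies $\norm{y_i^t-y_i^s}\le\norm{x_t-x_s}+2\zeta$ for all $s,t$. If an agent violates this inequality, the server replaces its points by $0$ from then on and restarts. There are at most $f$ restarts. In the completed run, $\norm{Y_t-Y_s}\le\norm{x_t-x_s}+2\zeta$. Both norms are at most $D$, so their squares satisfy $\norm{Y_t-Y_s}^2\le\norm{x_t-x_s}^2+4\zeta D$. Substituting $Y=x-V$ gives
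\begin{equation}\label{eq:coco}
\norm{V_t-V_s}^2\le2\ip{V_t-V_s}{x_t-x_s}+4\zeta D.
\end{equation}

Since $\norm{V_t}\le D$, Lemma~\ref{lem:ell} and the minimax theorem give a distribution on the indices $t$ with $\E\ip{V_t}{x_t-y}\le\zeta D$ for all $y\in\W$. Let $s$ be an independent copy of $t$, and put
\[
e=\E\ip{V_t}{x_t-\E x_t}=\tfrac12\E\ip{V_t-V_s}{x_t-x_s}.
\]
Taking $y=\E Y_t$ yields $e+\norm{\E V_t}^2\le\zeta D$. By \eqref{eq:coco},
\[
\E\norm{V_t}^2=\norm{\E V_t}^2+\tfrac12\E\norm{V_t-V_s}^2\le\norm{\E V_t}^2+2e+2\zeta D\le4\zeta D=\xi^2/4.
\]
So some query has $\norm{V_t}\le\xi/2$. The server returns $x=x_t$ and the vectors $g_i=x_t-(1-\alpha)y_i^t$, rounded to within $\xi/2$. Since $\zeta\le\xi/2$, both inequalities in (b) hold. \qed

\section{Appendix: Proof of Proposition~\ref{prop:bridge}}\label{app:bridge}

\noindent\textbf{(i)} The gradients at $x_\cH$ sum to zero over $\cH$, and also over each set $\cH\setminus\{i\}$. So $x_\cH$ minimizes every $Q_i$ with $i\in\cH$. A weight vector $w$ in either family has support $S$ with $|S|\ge n-q$. A minimum point of $Q_w$ must minimize every $Q_i$ with $i\in S$. It therefore minimizes $Q_S$, and equals $x_\cH$.

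\medskip
For the other two parts, take $w\in[0,1]^\cH$ and vectors $g_i\in\R^d$. Consider the polytope of all $w'\in[0,1]^\cH$ with $\sum_iw_i'g_i=\sum_iw_ig_i$. A vertex $w'$ that maximizes $\sum_iw_i'$ has at most $d$ fractional entries, and has total weight at least that of $w$.

\medskip\noindent\textbf{(ii)} Suppose that $\sum_iw_i\ge n-q+d$. Let $x$ be the unique least-squares solution for $w$, and take $g_i=\nabla Q_i(x)$. The vertex $w'$ equals $1$ on at least $n-q$ agents, and has the same solution $x$.

Vary one fractional weight $t$ from $0$ to $1$, keeping the others fixed. The normal matrix stays positive definite. By the Sherman--Morrison formula, the solution has the form $x(t)=x(0)+\frac t{1+ct}v$, with $c\ge0$ and a fixed vector $v$. So it lies on the segment from $x(0)$ to $x(1)$; compare~\cite{BT}. Repeating this for each fractional weight shows that $x$ is a convex combination of the solutions of sets $S$ with $|S|\ge n-q$. Hence $x$ lies in $\W$ and within $\epsilon$ of $x_\cH$.

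\medskip\noindent\textbf{(iii)} Suppose that $\sum_iw_i\ge n-q$, and let $x$ minimize $Q_w$ on $\W$. Choose subgradients $g_i$ at $x$ with $\ip{\sum_iw_ig_i}{x-y}\le0$ for all $y\in\W$. Let $S$ be the support of the vertex $w'$, so $|S|\ge n-q$. Let $x_S$ minimize $Q_S$. Strong convexity gives
\[
\gamma|S|\,\norm{x-x_S}^2\le\sum_{i\in S}\ip{g_i}{x-x_S}\le\sum_{i\in S}(1-w_i')\ip{g_i}{x-x_S}\le dL\norm{x-x_S}.
\]
The claim follows because $\norm{x_S-x_\cH}\le\epsilon$. \qed

\section{Appendix: The Approximation Step in Theorem~\ref{thm:sample}}\label{app:generic}

We first show that the conclusion passes to limits. Suppose that it holds for families $F_i^{(l)}$ with a common strong convexity constant, whose gradients converge uniformly to $\nabla F_i$. Strong convexity implies that $x^{(l)}(u)\to x(u)$ uniformly in $u$. The set $X$ is compact, because $x(\cdot)$ is continuous. So if $x^{(l)}(u)\in X^{(l)}$ for infinitely many $l$, then $x(u)\in X$. The success event for the $F_i$ thus contains the limit superior of the success events for the $F_i^{(l)}$. By the reverse Fatou lemma, it satisfies the same probability bound.

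Convolution with a narrow smooth kernel preserves strong convexity. Since the gradients are Lipschitz, it changes them by a uniformly small amount. So we may assume that the $F_i$ are smooth.

To obtain the rank condition, replace $F_i$ by $F_i+\ip{c_i}{\cdot}$. Call a pair $(w,c)$ \emph{degenerate} if the perturbed gradients fail to span $\R^d$ at the perturbed minimum point for $w$. The degenerate pairs form a closed subset of $[1-\eta,1]^S\times\R^{dm}$.

Fix $w$. The pairs $(x,g)\in\R^d\times\R^{dm}$ with $\sum_iw_ig_i=0$ form a linear space of dimension $dm$. Since $m>d$, any $d$ of the vectors $g_i$ can be chosen freely in this space. So the pairs for which $g$ has rank less than $d$ form a null set. Every $c$ that is degenerate for $w$ lies in the image of this null set under the smooth map
\[
(x,g)\mapsto\big(g_i-\nabla F_i(x)\big)_{i\in S}\in\R^{dm}.
\]
The image is null as well. By Fubini's theorem, for almost every $c$, almost every $w$ is nondegenerate. Choose such vectors $c$ tending to zero, and pass to the limit as above. \qed

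\end{document}
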